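# On the Convergence of Edge-Popup in Over-Parameterized Networks: Strong Lottery Tickets from a Noise-Averaged Tangent Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomly weighted neural network contains subnetworks that perform well without any weight training. In practice they are found by edge-popup, which keeps the connections with the highest scores and updates the scores by straight-through gradients. The existence of good subnetworks is well understood, but the convergence of this algorithm has remained open. We prove it for ReLU networks of any fixed depth, any fixed density and polynomial width, with every layer pruned by the top-$k$ rule. We treat the random initial scores as the noise of a stochastic network. Averaging over this noise produces a tangent kernel, and we show that the discrete network follows this kernel along every run with bounded total step size. For the squared loss, edge-popup converges linearly to any prescribed accuracy, and its predictions approach kernel (ridge) regression. For the hinge loss, it stops at a mask with zero training loss, and its one-pass version has a test error guarantee. The results also hold for deterministic BinaryConnect.

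**Keywords:** Strong Lottery Ticket, Straight-Through Estimator, Stochastic Neural Network, Neural Tangent Kernel

## 1 Introduction

Deleting connections from a random network can be nearly as effective as training it. Zhou et al. [1] found accurate subnetworks by learning a binary mask over frozen weights. Ramanujan et al. [2] scaled this to ImageNet with the edge-popup algorithm. Such subnetworks are called strong lottery tickets. A substantial theory shows that a sufficiently large random network contains one approximating any given smaller network [3–6].

These existence theorems build the mask from the weights of a known target network. They do not explain why a gradient method finds a good mask from data. Malach et al. [3] observe that the worst-case hardness of training carries over to pruning, and leave efficient pruning algorithms to future work. For weight training, over-parameterization gives global convergence despite this hardness [18–20]. To our knowledge, no such theorem is known for edge-popup.

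There are three obstacles. The loss is piecewise constant in the scores, so the update is not its gradient. A connection changes by its full size or not at all, however small the learning rate. Finally, the top-$k$ rule couples all connections of a layer.

Our starting point is the analysis of variational autoencoders by Wang and Huang [7]. They reparameterize a stochastic network, average over the noise, and study training through the tangent kernel of the average. Edge-popup is deterministic, but its initial scores can play the role of the noise. Averaged over them, the mask is an affine function of the score displacement. However, the noise is drawn only once, and the whole trajectory depends on it. Most of our work goes into showing that this single draw behaves like the average. Our contributions are as follows:

- We prove that edge-popup on a deep ReLU network tracks an explicit kernel method. The guarantee is uniform over losses, batch orders and momentum schemes.
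- For the squared loss we obtain linear convergence to any prescribed accuracy, for arbitrary bounded labels on distinct inputs. We identify the resulting predictor with kernel (ridge) regression.
- For the hinge loss we prove termination at a global minimum and a bound on the test error.
- We extend these results to masks with a fixed threshold and to BinaryConnect [8].

## 2 Related Work

**Strong lottery tickets.** Malach et al. [3] proved existence with polynomial over-parameterization. This was reduced to logarithmic in [4, 5], and [6] treats quantized and continuous weights together. Ye et al. [9] give rates for greedy selection of neurons, which is a different algorithm. Gradient methods for masks include sampling [1], fixed thresholds [11], top-$k$ selection [2] and relaxed gates [10]. The closest analysis is that of Ramanujan et al. [2]. They argue to first order that a single swap of two connections lowers the mini-batch loss when the rest of the mask is fixed. This gives neither a rate nor a bound on the final loss.

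**Straight-through estimators.** The estimator is due to Hinton and to Bengio et al. [12]. Its interpretation through injected noise is developed in [13]. For BinaryConnect, Li et al. [14] prove convergence up to an error floor that grows with the quantization step. Bai et al. [15] give a simple objective on which it fails to converge. Yin et al. [16] study quantized activations in a two-layer model with Gaussian data. Zhang et al. [17] derive a tangent kernel for a smooth approximation to the expected output of a shallow network with stochastically rounded weights. Our theorems concern the discrete network itself, at any fixed depth.

**Convergence of over-parameterized networks.** The neural tangent kernel (NTK) was introduced in [18]. We follow the usual induction, in which stable features keep the parameters close to initialization and conversely [7, 19]. The use of sparse activation changes and of bounds on sparse submatrices comes from [20]. A penalty on the distance to initialization is known to give ridge regression [7, 21]. Yang and Wang [22] study the NTK of randomly pruned networks, where the mask is fixed and the weights are trained.

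## 3 Problem Setup and Preliminary

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\langle\cdot,\cdot\rangle$ for the Euclidean or Frobenius inner product, and $\odot$ for the entrywise product. Let $a^\pm=\max(\pm a,0)$ and $\sigma(a)=a^+$, with $\sigma'(0)=0$. A matrix entry is indexed by $e=(u,v)$.

The number of hidden layers $L\ge2$, the density $p\in(0,1)$ and the law of the weights are fixed throughout. Constants $C,C_0$ and the polynomials denoted by $\mathrm{poly}$ depend only on these.

### 3.2 Masked Network

The widths are $m_0=d$, $m_1=\dots=m_L=m$ and $m_{L+1}=1$, where $pm$ is an integer. Layer $l$ has $N_l=m_lm_{l-1}$ connections, frozen weights $W_l$ and a binary mask $M_l$. With $\kappa=\sqrt{2/p}$ and $h_0=x$, the network is

$$
A_l=\frac{\kappa}{\sqrt{m_{l-1}}}\,W_l\odot M_l,\qquad z_l=A_lh_{l-1},\qquad h_l=\sigma(z_l),\qquad f(x)=z_{L+1}. \tag{1}
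$$

This is Kaiming scaling adjusted to the density. Let $D_l=\mathrm{diag}(\sigma'(z_l))$. The backward vectors are

$$
b_{L+1}=\sqrt m,\qquad g_l=A_{l+1}^\top b_{l+1},\qquad b_l=D_lg_l,
$$

so that $b_l=\sqrt m\,\partial f/\partial z_l$.

### 3.3 Edge-Popup and Objective Function

Each connection has a score. The mask $M_l(t)$ selects the $pN_l$ largest entries of the score matrix $S_l(t)$, with ties broken arbitrarily. We write $f_t$ for the resulting network. The straight-through gradient with respect to the scores is the derivative with respect to the mask:

$$
\widetilde\nabla_{S_l}f(x)=\frac{\kappa}{\sqrt{m_{l-1}\,m}}\;W_l\odot\big(b_lh_{l-1}^\top\big).
$$

Given data $(x_i,y_i)_{i\le n}$, let $\mathcal L(t)=\frac1{2n}\sum_i(f_t(x_i)-y_i)^2$. All layers are updated with one learning rate:

$$
S(t+1)=S(t)-\frac{\eta}{\kappa^2\sqrt m}\cdot\frac1n\sum_{i=1}^n\big(f_t(x_i)-y_i\big)\widetilde\nabla f_t(x_i)-\eta\beta\big(S(t)-S(0)\big). \tag{2}
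$$

The case $\beta=0$ is the edge-popup update of [2]. A value $\beta>0$ adds decay towards the initial scores.

More generally, a *run* is any sequence of the form

$$
S(t)=S(0)+\frac1{\kappa^2\sqrt m}\sum_{s<t}\sum_{i=1}^n\mu_{t,s,i}\,\widetilde\nabla f_s(x_i). \tag{3}
$$

The coefficients may depend on the data and the initialization in any way. This covers other losses, mini-batches, momentum and step-size schedules. The run has *budget $R$ up to time $t$* if $\sum_{s,i}|\mu_{t',s,i}|\le R$ for every $t'\le t$. We put $c_i(t)=\sum_{s<t}\mu_{t,s,i}$.

## 4 Theoretical Results

### 4.1 Definition and Assumptions

**Assumption 1.** The entries of the $W_l$ are i.i.d., symmetric and sub-Gaussian with variance one. The entries of $S_l(0)$ are uniform on $[0,m_{l-1}^{-1/2}]$. All these variables are independent. Every input has norm $\sqrt d$, and $|y_i|\le1$.

This covers both the Gaussian and the signed constant weights used in [2].

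To motivate the kernel, normalize the scores as $\sqrt{m_{l-1}}\,S_l(t)=\zeta_l+\Delta_l(t)$, where $\zeta_l$ is the initial value and has uniform entries on $[0,1]$. Then (3) reads

$$
\Delta_l(t)=\frac1{\kappa m}\,W_l\odot\sum_{s,i}\mu_{t,s,i}\;b_l(x_i;s)\,h_{l-1}(x_i;s)^\top. \tag{4}
$$

The selection threshold is close to $1-p$. For a small fixed displacement $\Delta$ we have $\mathbb E_\zeta\mathbf 1[\zeta+\Delta\ge1-p]=p+\Delta$. The averaged mask therefore moves by exactly the score displacement. Propagating this change to the output, and averaging $W_e^2$ to one, suggests the following definition.

**Definition 1 (Noise-averaged tangent kernel).** For $2\le l\le L+1$ let $\phi_l(x)=\frac1m b_l(x)h_{l-1}(x)^\top$, evaluated at time $0$. Set

$$
\widehat\Theta(x,x')=\sum_{l=2}^{L+1}\langle\phi_l(x),\phi_l(x')\rangle .
$$

To describe its limit, let $a$ be a row of $A_1$ under an i.i.d. Bernoulli($p$) mask. Recall the arc-cosine functions [23]

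$$
K_0(\varrho)=1-\frac{\arccos\varrho}{\pi},\qquad K_1(\varrho)=\varrho K_0(\varrho)+\frac{\sqrt{1-\varrho^2}}{\pi}.
$$

Define $\Sigma_1(x,x')=\mathbb E[\sigma(a^\top x)\sigma(a^\top x')]$ and $\Sigma_{l+1}=K_1(\Sigma_l)$, and let

$$
\Theta=\sum_{l=1}^{L}\Sigma_l\prod_{j=l}^{L-1}K_0(\Sigma_j).
$$

Both $K_0$ and $K_1$ have non-negative Taylor coefficients, so every term of $\Theta$ is positive semidefinite. Also $\Sigma_l(x,x)=1$ and $\Theta(x,x)=L$. The recursion is that of the NTK of a dense ReLU network placed on top of the random first layer. The first mask is trained too, but we will show that its effect vanishes with the width.

Let $H=(\Theta(x_i,x_j))_{i,j\le n}$ and $\lambda_0=\lambda_{\min}(H)$. This eigenvalue is positive whenever the inputs are distinct.

**Proposition 1.** If $\|x_i-x_j\|\ge\omega\sqrt d$ for all $i\ne j$, where $0<\omega\le2$, then $\lambda_0\ge\omega^3/(C\log^{3/2}(2n))$.

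### 4.2 Optimization analysis

Our main theorem shows that the discrete network follows the averaged kernel.

**Theorem 1.** There is a constant $C_0$ with the following property. Fix $\mathcal X=\{x_1,\dots,x_n,x_{te}\}$ and $R\ge1$, and let $m\ge(2ndR)^{C_0}$. With probability at least $1-1/m$, we have $|f_0|\le C_0\sqrt{\log m}$ on $\mathcal X$, and for every $t$ and every run with budget $R$ up to time $t$,

$$
\Big|f_t(x)-f_0(x)-\sum_{i=1}^nc_i(t)\,\Theta(x,x_i)\Big|\le m^{-1/20}\qquad\text{for all }x\in\mathcal X. \tag{5}
$$

On the same event, $M(t)$ differs from $M(0)$ in at most $m^{1.01}$ entries.

The network has order $m^2$ connections, so only a vanishing fraction of them are swapped. Convergence is a consequence of (5).

**Theorem 2.** Let $\lambda_0>0$, $\beta=0$, $0<\eta\le1/L$, $\varepsilon\in(0,1)$ and $T\in\mathbb N$. Suppose $m\ge\mathrm{poly}(n,d,1/\lambda_0,1/\varepsilon,\eta T)$. With probability at least $1-1/m$, the iteration (2) satisfies

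$$
\sqrt{\mathcal L(t)}\le\Big(1-\frac{\eta\lambda_0}{n}\Big)^t\sqrt{\mathcal L(0)}+\varepsilon\qquad\text{for all }t\le T .
$$

Take $\eta=1/L$ and $T$ of order $(n/\lambda_0)\log(\log m/\varepsilon)$. By Proposition 1, edge-popup then fits arbitrary labels to accuracy $2\varepsilon$ with width and running time polynomial in $n$, $d$, $1/\omega$ and $1/\varepsilon$. Every layer of the subnetwork has density exactly $p$. Some additive error is unavoidable, because there are finitely many masks.

### 4.3 Regularization effect of score decay

The next theorem identifies the function that the subnetwork computes on a test input. Write $X=(x_1,\dots,x_n)$.

**Theorem 3.** Let $\beta\ge0$, $\lambda=\lambda_0/n+\beta>0$, $0<\eta\le1/(L+\beta)$, $\varepsilon\in(0,1)$ and $T\le\infty$. Suppose that $\bar T=\min(\eta T,1/\beta)$ is finite and $m\ge\mathrm{poly}(n,d,1/\lambda,1/\varepsilon,\bar T)$. For any $x_{te}$, with probability at least $1-1/m$, the iteration (2) satisfies for all $t\le T$

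$$
\Big|f_t(x_{te})-f_0(x_{te})-\Theta(x_{te},X)(H+n\beta I)^{-1}\big(y-f_0(X)\big)\Big|\le\frac L\lambda(1-\eta\lambda)^t\sqrt{2\mathcal L(0)}+\varepsilon .
$$

Plain edge-popup thus performs kernel interpolation. Score decay turns this into ridge regression, and the guarantee then holds for all time.

### 4.4 Termination and generalization

For labels $y_i\in\{\pm1\}$, consider edge-popup on the hinge loss with one example per step. On example $i$ it adds $\frac{\eta}{\kappa^2\sqrt m}y_i\widetilde\nabla f_t(x_i)$ to the scores if $y_if_t(x_i)<1$, and otherwise does nothing. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\Theta$, and put $B_m=2C_0\sqrt{\log m}+L+4$.

**Theorem 4.**

(a) Let $\lambda_0>0$, $0<\eta\le1$ and $m\ge\mathrm{poly}(n,d,1/\lambda_0)$. With probability at least $1-1/m$, for every order of presentation, the scores are updated at most $nB_m/(\eta\lambda_0)$ times. If each example is presented infinitely often, the final mask has zero hinge loss on the training set.

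(b) Let $\eta=1$ and $m\ge\mathrm{poly}(n,d)$, and make one pass over $n$ i.i.d. examples. For a fresh example $(x,y)$ and every $F^*\in\mathcal H$,

$$
\frac1n\sum_{t=0}^{n-1}\Pr\big[yf_t(x)\le0\big]\le\mathbb E\big(1-yF^*(x)\big)^++\|F^*\|_{\mathcal H}\sqrt{\frac{B_m}{n}}+\frac1m .
$$

The probability includes the initialization and the sample.

**Corollary 1.** Proposition 1 and Theorems 1–4 also hold in the following two settings.

(i) *Fixed threshold.* The mask is $M_e=\mathbf 1[\zeta_e+\Delta_e\ge1-p]$. This is straight-through descent on the keep probabilities $p+\Delta_e$, with the noise drawn once.

(ii) *BinaryConnect.* In setting (i), take $p=1/2$ and $W_e=\pm1$. In (1), replace $M_l$ by $M_l-\frac12$ and $\kappa$ by $\sqrt8$. Each weight is then $\sqrt{2/m_{l-1}}$ times the sign of the latent weight $W_e(\zeta_e+\Delta_e-\frac12)$. The update is deterministic BinaryConnect without clipping.

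## 5 Proofs

We first control the network, the kernel and the scores at initialization (Lemmas 1–3). Lemma 4 justifies the averaging. Lemmas 5 and 6 are the two halves of an induction over time.

We write $a\lesssim b$ for $a\le C(ndR\log m)^Cb$. We choose $C_0$ so large that each of the finitely many hidden factors is at most $m^{0.001}$, and that $n,d\le m$. No hidden factor depends on the time or on the run. "With high probability" (w.h.p.) means with failure probability at most $m^{-D}$, for any prescribed constant $D$ at the price of larger constants. Network quantities without a time argument are taken at time $0$.

The initial mask of layer $l$ is an i.i.d. Bernoulli($p$) mask conditioned on having $pN_l$ ones. This count is the mode, so it has probability at least $1/(N_l+1)$. **Hence a high-probability statement about $(W,M(0))$ may be proved with i.i.d. masks.** Under such masks the entries of $A_l$ are i.i.d. and symmetric, with variance $2/m_{l-1}$ and sub-Gaussian norm at most $C/\sqrt{m_{l-1}}$.

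Besides the Chernoff, Bernstein and Berry–Esseen inequalities, we use two facts about independent centered variables of bounded sub-Gaussian norm [25, Theorems 4.4.5 and 6.2.1]:

- A matrix of such variables with at most $m$ rows and columns has norm at most $C\sqrt m$ with probability at least $1-2e^{-m}$.
- (Hanson–Wright.) For a vector $\xi$ of such variables and a fixed matrix $P$, with probability at least $1-2e^{-Q}$, $|\xi^\top P\xi-\mathbb E\,\xi^\top P\xi|\le C(\|P\|_F\sqrt Q+\|P\|Q)$.

Let $k=\lceil m^{0.7}\rceil$. For $j<l$ let $J_{l,j}=A_lD_{l-1}A_{l-1}\cdots D_{j+1}A_{j+1}$, so that $J_{j+1,j}=A_{j+1}$.

**Lemma 1 (Network at initialization).** W.h.p. the following hold for all $x\in\mathcal X$.

(a) All entries of all $W_l$, $z_l$ and $g_l$ are at most $C\sqrt{\log m}$ in absolute value. Moreover $\|A_l\|\le C$ for $l\ge2$, and $\big|\|h_l\|^2/m-1\big|\lesssim m^{-1/2}$ for $1\le l\le L$.

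(b) For $2\le l\le L$, the number of units $u$ with $|z_{l,u}|\le m^{-0.31}$ is $\lesssim m^{0.69}$.

(c) For $1\le j<l\le L$, every submatrix of $J_{l,j}$ with at most $k$ rows and $k$ columns has norm $\lesssim m^{-0.15}$.

In particular, the entries of $\phi_l(x)$ are $\lesssim N_l^{-1/2}$ in absolute value.

*Proof.* (a) The bounds on $W_l$ and $A_l$ are standard. Given $h_{l-1}$, the entries of $z_l$ are i.i.d., symmetric and sub-Gaussian, with $\mathbb E\,\sigma(z_{l,u})^2=\|h_{l-1}\|^2/m_{l-1}$. Bernstein's inequality and induction on $l$ give the claims on $h_l$ and $z_l$. Each entry of $g_l$ equals $\sqrt m\,A_{L+1}w$ for a vector $w$ determined by the first $L$ layers, with $\|w\|\le C$. It is therefore conditionally sub-Gaussian with bounded norm.

(b) Given $h_{l-1}$ as in (a), the Berry–Esseen theorem yields

$$
\Pr\big[|z_{l,u}|\le\theta\big]\lesssim\theta+m^{-1/2}\qquad(\theta>0). \tag{6}
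$$

The units are conditionally independent, so Chernoff's inequality applies.

(c) For fixed unit vectors $a,a'$ we have $a^\top J_{l,j}a'=a^\top A_lw$, where $w$ depends only on earlier layers and $\|w\|\le C$. This variable is conditionally sub-Gaussian with norm at most $C/\sqrt m$. Taking $1/4$-nets on all supports of size $k$ gives at most $(9m)^{2k}$ pairs $(a,a')$. A union bound gives the norm bound $C\sqrt{k\log m/m}$. ∎

**Lemma 2 (Kernel at initialization).** W.h.p., $|\widehat\Theta(x,x')-\Theta(x,x')|\lesssim m^{-1/16}$ for all $x,x'\in\mathcal X$.

*Proof.* Primes refer to the input $x'$. Put $\widehat\Sigma_l=\langle h_l,h_l'\rangle/m$. Bernstein's inequality gives $|\widehat\Sigma_1-\Sigma_1|\lesssim m^{-1/2}$.

For $2\le l\le L$, condition on the earlier layers. Let $\theta=m^{-1/8}$. Let $\chi$ be a smooth increasing step from $0$ on $(-\infty,0]$ to $1$ on $[\theta,\infty)$, with $|\chi^{(j)}|\le C\theta^{-j}$ for $j\le3$. The functions $\chi(z)\chi(z')$ and $z\chi(z)\,z'\chi(z')$ have third derivatives bounded by $C\theta^{-3}(1+|z|+|z'|)$.

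Replace the entries of one row of $A_l$, one at a time, by Gaussians of the same variance. By Taylor's theorem, the expectation of either function at $(z_{l,u},z'_{l,u})$ changes in total by $\lesssim\theta^{-3}m^{-1/2}=m^{-1/8}$. By (6), replacing $\chi$ by $\sigma'$ costs $\lesssim\theta$. Averaging over the rows and using Lemma 1(a), we get

$$
\big|\widehat\Sigma_l-K_1(\hat\varrho)\big|+\Big|\tfrac2m\mathrm{tr}(D_lD_l')-K_0(\hat\varrho)\Big|\lesssim m^{-1/8}.
$$

Here $\hat\varrho$ is the cosine between $h_{l-1}$ and $h'_{l-1}$, and $|\hat\varrho-\widehat\Sigma_{l-1}|\lesssim m^{-1/2}$. The function $K_1$ is 1-Lipschitz and $K_0$ is $\frac12$-Hölder. Induction gives

$$
|\widehat\Sigma_l-\Sigma_l|\lesssim m^{-1/8},\qquad\Big|\tfrac2m\mathrm{tr}(D_lD_l')-K_0(\Sigma_{l-1})\Big|\lesssim m^{-1/16}. \tag{7}
$$

For the backward vectors, fix $2\le l\le L$. Let $P_l=D_lD_l'$ and $P_{j+1}=D_{j+1}A_{j+1}P_jA_{j+1}^\top D_{j+1}'$. Then $\langle b_l,b_l'\rangle/m=A_{L+1}P_LA_{L+1}^\top$.

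The matrix $P_j$ is independent of $A_{j+1}$ and has norm at most $C$. By Hanson–Wright, every row $a_u$ of $A_{j+1}$ satisfies $|a_u^\top P_ja_u-\frac2m\mathrm{tr}P_j|\lesssim m^{-1/2}$. Since $\mathrm{tr}P_{j+1}=\sum_u(D_{j+1}D'_{j+1})_{uu}\,a_u^\top P_ja_u$, it follows that

$$
\Big|\frac{\langle b_l,b_l'\rangle}m-\prod_{j=l}^L\tfrac2m\mathrm{tr}(D_jD_j')\Big|\lesssim m^{-1/2}.
$$

Combine this with (7) and $\langle\phi_l,\phi_l'\rangle=\widehat\Sigma_{l-1}\langle b_l,b_l'\rangle/m$. ∎

In the next three lemmas we consider one layer at a time and drop its index. Let $\tau(t)$ be the $pN$-th largest entry of $\zeta+\Delta(t)$, and let $\tau=\tau(0)$.

**Lemma 3 (Initial scores).** W.h.p., $|\tau-(1-p)|\lesssim m^{-1/2}$. Moreover, if $E$ is a row, a column or the whole layer, then for every interval $I\subseteq[0,1]$,

$$
\tfrac12|E||I|-C\log m\le\#\{e\in E:\zeta_e\in I\}\le2|E||I|+C\log m .
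$$

*Proof.* The first claim is concentration of a sample quantile of $N\ge m$ uniform variables. For the second, apply Chernoff's inequality to the intervals with endpoints in $m^{-2}\mathbb Z$. Rounding a general interval inwards or outwards changes $|E||I|$ by at most $2$. ∎

We now come to the averaging step. It concerns the masks that would arise if the features never changed. For a layer $l\ge2$, a vector $c\in\mathbb R^n$ and a threshold shift $\vartheta$, define

$$
G(c)=\frac1\kappa\sum_ic_i\phi(x_i),\qquad\xi_e=W_eG_e(c)-\vartheta,\qquad\overline M_e(c,\vartheta)=\mathbf 1[\zeta_e+\xi_e\ge\tau].
$$

**Lemma 4 (Averaging over the scores).** W.h.p., for all $x\in\mathcal X$, $\|c\|_1\le R$ and $|\vartheta|\le m^{0.01}N^{-1/2}$,

$$
\#\big\{e:|\zeta_e+\xi_e-\tau|\le m^{-0.08}N^{-1/2}\big\}\lesssim m^{-0.08}\sqrt N, \tag{8}
$$

$$
\Big|\kappa\big\langle\phi(x),\,W\odot(\overline M(c,\vartheta)-M(0))\big\rangle-\sum_ic_i\langle\phi(x),\phi(x_i)\rangle\Big|\lesssim m^{-0.08}. \tag{9}
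$$

*Proof.* **Step 1: distances to the threshold.** Condition on all weights, all initial masks, $\tau$, and the entry $e_0$ whose score is $\tau$. Assume that Lemma 1(a) and the bound on $\tau$ hold. The matrices $\phi(x)$ are now fixed. The remaining scores are independent, and are uniform on $(\tau,1)$ or on $(0,\tau)$ according to the mask.

Take a net of $\ell_1$-mesh $m^{-3}$ for $(c,\vartheta)$. The logarithm of its size is $\lesssim1$. The conditional densities are bounded, so Chernoff's inequality gives (8) at all net points, even with the window doubled.

Passing to the nearest net point moves each $\xi_e$ by less than the window. This proves (8) everywhere. It also shows that $\overline M$ changes in $\lesssim m^{-0.08}\sqrt N$ entries, each contributing $\lesssim N^{-1/2}$ to (9). The sum over $i$ in (9) changes by $\lesssim m^{-3}$. It therefore suffices to prove (9) on the net.

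We have $|\xi_e|\lesssim m^{0.01}N^{-1/2}$, which is less than $\min(\tau,1-\tau)$. For $e\ne e_0$, the conditional mean of $\overline M_e-M_e(0)$ is therefore $\Psi_\tau(M_e(0),\xi_e)$, where

$$
\Psi_\tau(M,\xi)=\frac{(1-M)\,\xi^+}{\tau}-\frac{M\,\xi^-}{1-\tau}.
$$

The summands $\kappa\phi_eW_e(\overline M_e-M_e(0))$ are independent and have size $\lesssim N^{-1/2}$. Each is nonzero with probability $\lesssim m^{0.01}N^{-1/2}$. By Bernstein's inequality, their sum is within $\lesssim m^{0.005}N^{-1/4}\le m^{-0.2}$ of its mean, at all net points.

The entry $e_0$ contributes $\lesssim N^{-1/2}$. Replacing $\tau$ by $1-p$ in the mean costs $\lesssim m^{-0.49}$. We are left with

$$
Y=\kappa\sum_e\phi_eW_e\,\Psi_{1-p}\big(M_e(0),\,W_eG_e-\vartheta\big).
$$

**Step 2: the initial mask.** The variable $Y$ depends only on $(W,M(0))$, so we may use i.i.d. masks. Suppose first that $\phi$ and $G$ are deterministic, with entries $\lesssim N^{-1/2}$. Then

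$$
\mathbb E_M\Psi_{1-p}(M,\xi)=\xi^+-\xi^-=\xi,\qquad\mathbb E\big[W_e(W_eG_e-\vartheta)\big]=G_e .
$$

Hence $\mathbb EY=\kappa\langle\phi,G\rangle$. The summands are independent with sub-exponential norm $\lesssim m^{0.01}/N$. For $1\le Q\le N$, Bernstein's inequality gives

$$
|Y-\kappa\langle\phi,G\rangle|\lesssim m^{0.01}\sqrt{Q/N}\qquad\text{with probability at least }1-2e^{-Q}.
$$

In the output layer, $\phi$ and $G$ depend only on earlier layers. We condition on these and take $Q\lesssim1$, with $N=m$.

In a layer $2\le l\le L$, the matrices $\phi$ and $G$ depend on the layer itself. However, given $c$, they are determined by the $2(n+1)m$ entries of $b_l(x)$ and $h_{l-1}(x)$ for $x\in\mathcal X$. These entries are bounded by $C\sqrt{\log m}$. We take a union bound over all their values on a grid of mesh $m^{-3}$, and over the net. This needs $Q\lesssim m$, whereas $N=m^2$. On the event of Lemma 1(a), rounding to the grid changes $Y$ and $\kappa\langle\phi,G\rangle$ by $\lesssim m^{-2}$.

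In both cases $|Y-\kappa\langle\phi(x),G(c)\rangle|\lesssim m^{-0.49}$, which proves (9). ∎

From now on we work on the events of Lemmas 1–4, and the argument is deterministic. Fix a run with budget $R$ up to time $t$. Call a time $s$ *regular* if, for all $x\in\mathcal X$,

$$
\begin{aligned}
\|h_l(s)-h_l(0)\|&\le m^{0.125}&&(1\le l\le L),\\
\|b_l(s)-b_l(0)\|&\le m^{0.36}&&(2\le l\le L),\\
\|g_1(s)-g_1(0)\|&\le m^{0.36}.
\end{aligned}
$$

Put $U_l=W_l\odot(M_l(t)-M_l(0))$. The next lemma shows that stable features force sparse changes of the mask, whose effect agrees with the average.

**Lemma 5 (Change of the mask).** Suppose all times $s<t$ are regular. Then for all $x\in\mathcal X$:

(a) $U_1$ has $\lesssim m^{0.24}$ nonzero entries.

(b) For $l\ge2$, $U_l$ has $\lesssim\sqrt{N_l}$ nonzero entries and $\|U_l\|\lesssim m^{0.3}$. For $2\le l\le L$, also $\|U_lh_{l-1}(0)\|\lesssim\sqrt m$.

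(c) For $l\ge2$, $\ \big|\kappa\langle\phi_l(x),U_l\rangle-\sum_ic_i(t)\langle\phi_l(x),\phi_l(x_i)\rangle\big|\lesssim m^{-0.07}$.

*Proof.* Fix a layer, and write $\Delta=\Delta(t)$ and $G=G(c(t))$.

**The threshold.** For $0<\rho<\min(\tau,1-\tau)$ define

$$
\mathcal O=\{e:|\Delta_e|>\rho,\ |\zeta_e-\tau|\le3|\Delta_e|\},\qquad\mathcal F=\mathcal O\cup\{e:|\zeta_e-\tau|\le3\rho\}.
$$

Suppose that, with the constant of Lemma 3,

$$
\tfrac12N\rho-C\log m\ge|\mathcal O|+1. \tag{10}
$$

We claim that $|\tau(t)-\tau|\le2\rho$ and that $U$ is supported on $\mathcal F$.

An entry outside $\mathcal O$ either moves by at most $\rho$, or starts more than $3\rho$ from $\tau$ and stays on its side of $\tau$. It can therefore end above $\tau+2\rho$ only if it starts above $\tau+\rho$. By (10) and Lemma 3, at most $pN-|\mathcal O|-1$ entries start there. So fewer than $pN$ entries end above $\tau+2\rho$, and $\tau(t)\le\tau+2\rho$.

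Likewise, at least $pN+|\mathcal O|$ entries start at or above $\tau-\rho$. Those outside $\mathcal O$ end at or above $\tau-2\rho$, so $\tau(t)\ge\tau-2\rho$. Finally, an entry whose mask changes satisfies $|\zeta_e-\tau|\le|\Delta_e|+2\rho$, and so lies in $\mathcal F$. This proves the claim.

**The displacement.** Define $\alpha_u,\gamma_v\ge0$ by

$$
\alpha_u^2=\sum_{s,i}|\mu_{t,s,i}|\,\big(b_{l,u}(x_i;s)-b_{l,u}(x_i;0)\big)^2,\qquad
\gamma_v^2=\sum_{s,i}|\mu_{t,s,i}|\,\big(h_{l-1,v}(x_i;s)-h_{l-1,v}(x_i;0)\big)^2 .
$$

For $l=1$ we use $g_1$ in place of $b_1$, noting that $|b_{1,u}|\le|g_{1,u}|$. Regularity gives

$$
\sum_u\alpha_u^2\lesssim m^{0.72},\qquad\sum_v\gamma_v^2\lesssim m^{0.25}. \tag{11}
$$

In particular, $\lesssim m^{0.24}$ rows have $\alpha_u>m^{0.24}$. By (4), Lemma 1(a) and Cauchy–Schwarz, $|\Delta_{uv}|\lesssim(1+\alpha_u)/m$ in the first layer. For $l\ge2$, in the same way,

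$$
|\Delta_{uv}|\lesssim\frac{(1+\alpha_u)(1+\gamma_v)}{\sqrt N},\qquad|\Delta_{uv}-W_{uv}G_{uv}|\lesssim\frac{\alpha_u+\gamma_v+\alpha_u\gamma_v}{\sqrt N}. \tag{12}
$$

**First layer.** The rows with $\alpha_u>m^{0.24}$ contain $Q\lesssim m^{0.24}$ entries. Choose $\rho\lesssim m^{-0.76}$ so large that $|\Delta_e|\le\rho$ in all other rows and $\frac12md\rho-C\log m\ge Q+1$. Then $|\mathcal O|\le Q$, so (10) holds. Lemma 3 gives $|\mathcal F|\lesssim m^{0.24}$, which proves (a).

For $l\ge2$, choose $N^{-1/2}\le\rho\lesssim N^{-1/2}$ so that $|W_eG_e|\le\rho$ for all $e$, and $|\Delta_{uv}|\le\rho$ whenever $\alpha_u,\gamma_v\le1$.

**Output layer.** Here $\alpha=0$, so $|\mathcal O|\lesssim m^{0.25}$ by (11). As $N\rho\ge\sqrt m$, condition (10) holds. Hence $|\mathcal F|\lesssim\sqrt m$ and $\|U\|\lesssim m^{0.25}$.

**Layers $2\le l\le L$.** Every entry of $\mathcal F$ satisfies $|\zeta_{uv}-\tau|\lesssim(1+\alpha_u)(1+\gamma_v)/m$. Call column $v$ *heavy* if $\gamma_v>1$, and *light* otherwise. Lemma 3 gives two counts:

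- (R) Row $u$ has $\lesssim1+\alpha_u$ entries of $\mathcal F$ in light columns.
- (C) Column $v$ has $\lesssim m^{0.24}(1+\gamma_v)$ entries of $\mathcal F$.

For (C), we count all rows with $\alpha_u>m^{0.24}$ and apply Lemma 3 to the others.

By (C) and (11), the heavy columns contain $\lesssim m^{0.49}$ entries of $\mathcal F$. Every other entry of $\mathcal O$ lies in a row with $\alpha_u>1$, so (R) and (11) give $|\mathcal O|\lesssim m^{0.72}$. As $N\rho\ge m$, condition (10) holds. Summing (R) over the rows gives $|\mathcal F|\lesssim m$.

The light part of $U$ has $\lesssim m^{0.36}$ nonzero entries per row and $\lesssim m^{0.24}$ per column. By Schur's test its norm is $\lesssim m^{0.3}$. The heavy part has Frobenius norm $\lesssim m^{0.245}$. Moreover,

$$
\|Uh_{l-1}(0)\|\lesssim\Big(\sum_u(1+\alpha_u)^2\Big)^{1/2}+m^{0.49}\lesssim\sqrt m .
$$

This proves (b).

**Comparison with the averaged response.** Let $l\ge2$ and $\vartheta=\tau(t)-\tau$. Since $|\vartheta|\le2\rho$ and $\|c(t)\|_1\le R$, Lemma 4 applies to $\overline M=\overline M(c(t),\vartheta)$. Both $M(t)$ and $\overline M$ agree with $M(0)$ outside $\mathcal F$.

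Call a row *bad* if $\alpha_u>m^{-0.09}$, and a column *bad* if $\gamma_v>m^{-0.09}$. An entry is bad if its row or column is. By (11),

$$
\sum_{u\text{ bad}}(1+\alpha_u)\lesssim m^{0.9},\qquad\sum_{v\text{ bad}}(1+\gamma_v)\lesssim m^{0.43}.
$$

For $l\le L$, the counts (R) and (C) show that $\mathcal F$ has $\lesssim m^{0.9}+m^{0.67}$ bad entries. The output layer has $\lesssim m^{0.43}$ bad entries.

On all other entries, (12) gives $|\Delta_e-W_eG_e|\le m^{-0.08}N^{-1/2}$. If $M(t)$ and $\overline M$ disagree on such an entry, it is counted in (8). Altogether the two masks disagree in $\lesssim m^{-0.07}\sqrt N$ entries. Each contributes $\lesssim N^{-1/2}$ to $\kappa\langle\phi(x),U\rangle$, so (9) gives (c). ∎

Conversely, such changes of the mask keep the features stable and the output nearly linear. Some care is needed, because a swap in the first layer changes a neuron by an amount that does not shrink with the width.

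**Lemma 6 (Change of the network).** If Lemma 5(a) and (b) hold at time $t$, then $t$ is regular, and for all $x\in\mathcal X$,

$$
\Big|f_t(x)-f_0(x)-\kappa\sum_{l=2}^{L+1}\langle\phi_l(x),U_l\rangle\Big|\lesssim m^{-0.08}.
$$

*Proof.* Let the prefix $\delta$ denote the change from time $0$ to time $t$. Put

$$
\nu_1=\delta h_1,\qquad\nu_l=\delta h_l-D_l\,\delta z_l\quad(2\le l\le L),\qquad q_l=\frac{\kappa}{\sqrt m}U_lh_{l-1}(t)\quad(l\ge2).
$$

Unrolling $\delta z_l=A_l\,\delta h_{l-1}+q_l$ gives the exact identity

$$
\delta z_l=q_l+\sum_{j=2}^{l-1}J_{l,j}D_jq_j+\sum_{j=1}^{l-1}J_{l,j}\nu_j\qquad(2\le l\le L+1). \tag{13}
$$

By Lemma 5(a), $\nu_1$ has $\lesssim m^{0.24}$ nonzero entries, each of size $\lesssim1$. Hence $\|\nu_1\|\lesssim m^{0.12}$. For $2\le l\le L$, let $\mathcal T_l$ be the set of units at which $D_l(t)$ differs from $D_l$. Then $\nu_l$ is supported on $\mathcal T_l$. On this set, $|\nu_{l,u}|\le|\delta z_{l,u}|$ and $|z_{l,u}|\le|\delta z_{l,u}|$.

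**Forward pass.** We show by induction on $l=2,\dots,L$ that

$$
\|q_l\|\lesssim1,\qquad\|\delta h_l\|\le\|\delta z_l\|\lesssim m^{0.12},\qquad|\mathcal T_l|<k,\qquad\|\nu_l\|\lesssim1 .
$$

Since $\|\delta h_{l-1}\|\lesssim m^{0.12}$, Lemma 5(b) gives

$$
\Big\|q_l-\frac\kappa{\sqrt m}U_lh_{l-1}(0)\Big\|\lesssim m^{-0.5+0.3+0.12}=m^{-0.08}. \tag{14}
$$

Thus $\|q_l\|\lesssim1$, and (13) gives $\|\delta z_l\|\lesssim m^{0.12}$.

Each earlier $\nu_j$ has at most $k$ nonzero entries. For any set $B$ of at most $k$ units, (13) and Lemma 1(c) therefore give

$$
\|(\delta z_l)_B\|\lesssim1+m^{-0.15}m^{0.12}\lesssim1. \tag{15}
$$

Suppose that $|\mathcal T_l|\ge k$, and take $B\subseteq\mathcal T_l$ of size $k$. By Lemma 1(b), at least $k/2$ units of $B$ have $|\delta z_{l,u}|>m^{-0.31}$. Then $\|(\delta z_l)_B\|\ge m^{0.04}/2$, contradicting (15). So $|\mathcal T_l|<k$, and (15) with $B=\mathcal T_l$ gives $\|\nu_l\|\lesssim1$.

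**Output.** The bound (14) now holds for $l=L+1$ too. Since $J_{L+1,j}=g_j^\top/\sqrt m$, identity (13) becomes

$$
\delta f=\frac1{\sqrt m}\sum_{l=2}^{L+1}b_l^\top q_l+\frac1{\sqrt m}\sum_{j=1}^Lg_j^\top\nu_j .
$$

By (14) and $\|b_l\|\lesssim\sqrt m$, the first term is within $\lesssim m^{-0.08}$ of $\kappa\sum_l\langle\phi_l(x),U_l\rangle$. In the second, $\|g_j\|_\infty\lesssim1$ and $\|\nu_j\|_1\lesssim\sqrt k$. It is therefore $\lesssim m^{-0.15}$ in absolute value.

**Backward pass.** We have $\delta b_{L+1}=0$ and

$$
\delta g_l=A_{l+1}(t)^\top\delta b_{l+1}+\frac\kappa{\sqrt m}U_{l+1}^\top b_{l+1},\qquad\delta b_l=D_l(t)\,\delta g_l+\big(D_l(t)-D_l\big)g_l .
$$

Lemma 5(b) gives $\|A_{l+1}(t)\|\lesssim1$, so $\|\delta g_l\|\lesssim\|\delta b_{l+1}\|+m^{0.3}$ for $l\ge1$. For $l\ge2$ we also have $\|\delta b_l\|\lesssim\|\delta g_l\|+\sqrt k$. By downward induction, all these norms are $\lesssim m^{0.35}$.

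The exponents $0.12$ and $0.35$ are smaller than those in the definition of regularity by more than $0.001$. Hence $t$ is regular. ∎

*Proof of Theorem 1.* The events of Lemmas 1–4 do not depend on the run, and hold together with probability at least $1-1/m$. Lemma 1(a) bounds $f_0$. Time $0$ is regular, so by Lemmas 5 and 6 every time up to $t$ is regular. Lemma 6, Lemma 5(c) and Lemma 2 then bound the left side of (5) by $\lesssim m^{-1/16}$, which is at most $m^{-1/20}$. The number of changed entries is at most the total size of the sets $\mathcal F$ in Lemma 5, which is $\lesssim m$. ∎

For the remaining theorems, we must check that each algorithm stays within a polynomial budget.

*Proof of Theorems 2 and 3.* Use the notation of Theorem 3, and let $r(t)=f_t(X)-y$. The iteration (2) is a run with $\mu_{t,s,i}=-\frac\eta n(1-\eta\beta)^{t-1-s}r_i(s)$. Put

$$
R=1+\bar T\big(C_0\sqrt{\log m}+2\big).
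$$

For polynomial $m$, Theorem 1 applies with this $R$, and $(1+L/\lambda)m^{-1/20}\le\varepsilon$.

Suppose the run has budget $R$ up to time $t$. For $s\le t$ we then have $r(s)=r(0)+Hc(s)+E(s)$, with $\|E(s)\|_\infty\le m^{-1/20}$. Let $\Gamma=H/n+\beta I$, whose eigenvalues lie in $[\lambda,1/\eta]$, and let $c^*=-(H+n\beta I)^{-1}r(0)$. From $c(s+1)=(1-\eta\beta)c(s)-\frac\eta nr(s)$ we get

$$
c(s+1)-c^*=(I-\eta\Gamma)(c(s)-c^*)-\tfrac\eta nE(s).
$$

Hence $c(t)=\bar c(t)+v(t)$, where

$$
\bar c(t)=\big(I-(I-\eta\Gamma)^t\big)c^*,\qquad\|v(t)\|_1\le\sqrt n\,\|v(t)\|\le m^{-1/20}/\lambda .
$$

Since $|\Theta|\le L$, inequality (5) yields

$$
\big|f_t(x)-f_0(x)-\Theta(x,X)\bar c(t)\big|\le\varepsilon\qquad(x\in\mathcal X). \tag{16}
$$

The vector $r(0)+H\bar c(t)$ is $r(0)$ multiplied by a symmetric matrix with eigenvalues in $[0,1]$. So

$$
\frac{\|r(t)\|_1}n\le\frac{\|r(0)\|}{\sqrt n}+\varepsilon\le C_0\sqrt{\log m}+2,
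$$

and the same holds at earlier times. If $t<T$, then $\eta\sum_{s\le t}(1-\eta\beta)^{t-s}\le\bar T$, so the budget also holds at time $t+1$. By induction, (16) holds for all $t\le T$.

For $\beta=0$ we have $r(0)+H\bar c(t)=(I-\eta H/n)^tr(0)$, which gives Theorem 2. Theorem 3 follows from (16) and the bounds

$$
\|\Theta(x_{te},X)\|\le L\sqrt n,\qquad\|\bar c(t)-c^*\|\le(1-\eta\lambda)^t\,\frac{\sqrt{2\mathcal L(0)}}{\lambda\sqrt n}.\qquad∎
$$

*Proof of Theorem 4.* We apply the perceptron argument [26] to $F_t=\sum_ic_i(t)\Theta(\cdot,x_i)$. After $u$ updates, the run has budget $u\eta$. While this is at most $R$, Theorem 1 gives $|f_t(x_i)-F_t(x_i)|\le C_0\sqrt{\log m}+1$. An update on example $i$ then increases $\|F_t\|_{\mathcal H}^2$ by

$$
2\eta\,y_iF_t(x_i)+\eta^2L\le\eta B_m .
$$

Suppose the budget holds before each of the first $u$ updates, and let $F$ be the function after them. Let $\ell_u$ be the total hinge loss of $F^*$ on these $u$ examples. Then

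$$
\eta(u-\ell_u)\le\langle F,F^*\rangle_{\mathcal H}\le\|F^*\|_{\mathcal H}\sqrt{u\eta B_m}. \tag{17}
$$

For (a), let $F^*$ be the minimum-norm interpolant of the labels, so that $\ell_u=0$ and $\|F^*\|_{\mathcal H}^2\le n/\lambda_0$. Take $R=nB_m/\lambda_0\ge1$. Then (17) gives $u\eta\le R$, so the budget also holds after the $u$-th update. By induction it always holds, which bounds the number of updates. After the last update, every example presented has margin at least one.

For (b), take $R=n$ and apply Theorem 1 conditionally on the sample. Every mistake causes an update. By (17), outside an event of probability $1/m$, the number of mistakes is at most

$$
\sum_i\big(1-y_iF^*(x_i)\big)^++\|F^*\|_{\mathcal H}\sqrt{nB_m}.
$$

The network $f_t$ is independent of the next example. Taking expectations and dividing by $n$ finishes the proof. ∎

*Proof of Proposition 1.* Let $(z,z')$ have the same law as $(-z,-z')$. From $z=\sigma(z)-\sigma(-z)$ we get $\mathbb E(z-z')^2\le4\,\mathbb E(\sigma(z)-\sigma(z'))^2$. With $\Sigma_0=\langle x,x'\rangle/d$, this gives $1-\Sigma_l\ge\frac12(1-\Sigma_{l-1})$ for $l\ge1$. As $L\ge2$, the off-diagonal entries of $\Sigma_{L-1}(X,X)$ lie in $[0,1-2^{-L}\omega^2]$.

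We now use Hadamard powers, as in [24]. For $j\ge j_0=\lceil2^L\omega^{-2}\log(2n)\rceil$, the $j$-th entrywise power of this matrix has unit diagonal and off-diagonal entries at most $1/(2n)$. Its least eigenvalue is therefore at least $1/2$.

Since $K_1''(\varrho)=1/(\pi\sqrt{1-\varrho^2})$, the $j$-th Taylor coefficient of $K_1$ is at least $j^{-5/2}/C$ for even $j\ge2$. Summing over even $j\ge j_0$ gives $H\succeq\Sigma_L(X,X)\succeq j_0^{-3/2}I/C$. ∎

*Proof of Corollary 1.* In case (i), the initial mask is i.i.d. and $\tau(t)=\tau=1-p$. There is no entry $e_0$ in Lemma 4, and the threshold bound in Lemma 5 is trivial. All other steps are unchanged.

For case (ii), note that the proofs use (1) only through three properties. Under i.i.d. masks, the entries of $A_l$ are i.i.d., symmetric and sub-Gaussian with variance $2/m_{l-1}$. The change of the weights is $A_l(t)-A_l(0)=\kappa m_{l-1}^{-1/2}U_l$. The displacement is given by (4). All three hold for BinaryConnect. ∎

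## 6 Conclusion

We have shown that edge-popup finds strong lottery tickets in polynomial time in wide ReLU networks of any fixed depth. Its random initial scores act as noise that smooths the selection rule, and a single draw of this noise already follows the averaged tangent kernel. This gives linear convergence, a description of the learned predictor, and termination and test error guarantees for classification. The same holds for BinaryConnect.

The results concern fully connected networks in the kernel regime, and do not describe feature learning. The degree of the polynomial width requirement is large, and we have not optimized it. Reducing it, and treating masks that are resampled at every step, remain open.
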